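\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sph}{\partial\mathcal{B}_d}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\title{Global Convergence of Stochastic Scale Invariant Power Iteration with a Sharp Step Size Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic scale invariant power iteration (S-SCI-PI) is known to converge linearly if it starts near a solution and, for small mini-batches, if its step size is of order $m^{-2}$ in the epoch length $m$. We prove a convergence theorem for every initial iterate and every batch size. The step size is constant, does not depend on the eigen-gap or the target accuracy, and is of order $m^{-3/5}$ up to a logarithmic factor. Each epoch ascends in expectation. Almost surely, all limit points are stationary, and the convergence is linear whenever one of them is a nondegenerate local maximum. The step size exceeds the order $m^{-2/3}$ of the existing global analyses of nonconvex stochastic variance-reduced gradient methods, Euclidean or Riemannian. The exponent $3/5$ is sharp for the ascent property: on a three-dimensional example, a step size of order $m^{-3/5}$ lowers the expected objective value. For the subproblem of KL-divergence nonnegative matrix factorization, we obtain almost sure convergence to the global optimum.
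\end{abstract}

%---------------------------------------------%
\section{Introduction}
%---------------------------------------------%
This paper concerns the \textit{finite-sum scale invariant problem}
\begin{equation} \label{prob:main}
\begin{aligned}
& \max & \quad & f(x) = \textstyle \frac{1}{n} \sum_{i=1}^n f_i(x) \\
& \textrm{subject to} & \quad & x \in \sph \triangleq \{ x \in \mathbb{R}^d : \| x \| = 1 \},
\end{aligned}
\end{equation}
where $d\ge 2$ and all components have the same degree $p\ge0$, in the sense that
\begin{equation}\label{eq:homog}
\nabla f_i(cx)=c^{p-1}\nabla f_i(x)\qquad\text{for all } c>0 .
\end{equation}
Homogeneous components have $p>0$ and their logarithms have $p=0$. Principal component analysis (PCA) is an instance of the first kind. The estimation of mixture proportions is an instance of the second kind, and it is also the subproblem of Kullback--Leibler divergence nonnegative matrix factorization (KL-NMF). Norms are Euclidean norms or the induced operator norms.

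A stationary point of \eqref{prob:main} satisfies $\nabla f(x^*)=\lambda^*x^*$. \citet{kim2023scale} showed that the update $x\leftarrow\nabla f(x)/\|\nabla f(x)\|$ behaves like power iteration near such a point, with an eigen-gap $\mu$ formed by $\lambda^*$ and the spectrum of $\nabla^2f(x^*)$. \citet{kim2023stochastic} combined this update with the stochastic variance-reduced gradient (SVRG) technique of \citet{johnson2013}, extending earlier PCA algorithms \citep{shamir2015,kim2020}. Their algorithm, \textit{S-SCI-PI}, computes one full gradient per epoch and then makes $m$ mini-batch steps of size $\eta$.

Their main result \citep[Theorem~3.6]{kim2023stochastic} is the linear decay of a ratio of two expectations. It has two restrictions. First, the initial iterate must lie within distance $\mathcal{O}(\mu)$ of $x^*$, although the algorithm is meant to be started at random. Second, unless the Hessian of \emph{every} mini-batch is within a fraction of $\mu$ of the full Hessian, the step size must be $\mathcal{O}(m^{-2})$, with a constant that vanishes with $\mu$. The guaranteed progress of an epoch is proportional to $\eta m$, so it then deteriorates as the epoch gets longer.

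Guarantees from an arbitrary start are available for other SVRG methods. With batch size one and $m$ of order $n$, they use $\eta$ of order $m^{-2/3}$ and need $\mathcal{O}(n+n^{2/3}\epsilon^{-2})$ gradients to reach gradient norm $\epsilon$. This holds in Euclidean space \citep{reddi2016,allenzhu2016} and on manifolds \citep{zhang2016}, and the same term $n^{2/3}\epsilon^{-2}$ appears when the Hessians are Lipschitz \citep{ge2019}. Step sizes of order $m^{-1/2}$ are known to work for the minimization of a convex average \citep{allenzhu2018}. Almost sure convergence of the iterates has recently been obtained for a class of Riemannian proximal variance-reduced methods under a Kurdyka--{\L}ojasiewicz assumption \citep{zhang2026}. If the SVRG estimator is replaced by a recursive one, $n^{2/3}$ drops to $n^{1/2}$ \citep{fang2018,zhang2018,zhou2018}. We do not improve the complexity of those different algorithms. Our question is how large a step S-SCI-PI itself can take.

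We show that the exponent is $3/5$. The usual analysis charges the noise of every step at the largest curvature of $f$. This is wasteful, since noise in a strongly curved direction is quickly damped. We cut an epoch into blocks on which $f$ is nearly quadratic, and charge the noise once per block. Stopping at the boundary of a small ball and splitting the space by the sign of the Hessian are ideas from the analysis of stochastic gradient descent by \citet{fang2019}. Here the blocks appear only in the proof, and the noise level is itself random, being proportional to the distance traveled in the epoch. The main work is to make that same distance pay for all error terms, so that no additive error remains.

The contributions are as follows.
\begin{itemize}
\item We remove the condition on the initial iterate, remove the eigen-gap from the conditions on the parameters, and raise the step size to order $m^{-3/5}\log^{-6/5}m$ (Theorem~\ref{thm:main}). A single step size gives gradient norm $\epsilon\le n^{-2/5}$ with $\tilde{\mathcal{O}}(n^{3/5}\epsilon^{-2})$ gradients, and an almost sure linear rate at every nondegenerate local maximum that is approached. To our knowledge, this is the first global guarantee for an SVRG method on general smooth nonconvex objectives with a constant, accuracy-independent step size of larger order than $m^{-2/3}$.
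\item We prove that expected ascent can fail at a step size of order $m^{-3/5}$ (Proposition~\ref{prop:sharp}).
\item For the KL-NMF subproblem with a positive fixed factor, we prove that the limit is globally optimal for all but countably many admissible step sizes (Theorem~\ref{thm:nmf}).
\end{itemize}
Section~\ref{sec:algorithm} recalls the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:nmf} treats KL-NMF. All proofs are in Appendix~\ref{sec:proofs}.

%---------------------------------------------%
\section{Algorithm}\label{sec:algorithm}
%---------------------------------------------%
For $S\subset[n]$, write $f_S=|S|^{-1}\sum_{i\in S}f_i$. Algorithm~\ref{alg} is the method of \citet{kim2023stochastic}.

\begin{algorithm}[ht]
\caption{S-SCI-PI}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} step size $\eta$, batch size $s$, epoch length $m$, initial iterate $\tilde x_0\in\sph$
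\FOR{$T=0,1,\ldots$}
\STATE $x_0\leftarrow\tilde x_T$ and compute $\nabla f(x_0)$
\FOR{$t=0,\ldots,m-1$}
\STATE $\alpha_t\leftarrow|x_t^\top x_0|^{p-1}/\|x_0\|^{2(p-1)}$
\STATE draw a uniformly random $s$-element subset $S_t$ of $[n]$
\STATE $g_t\leftarrow\nabla f_{S_t}(x_t)-\alpha_t\big(\nabla f_{S_t}(x_0)-\nabla f(x_0)\big)$
\STATE $x_{t+1}\leftarrow(1-\eta)x_t+\eta g_t/\|x_t\|^{p-2}$
\ENDFOR
\STATE $\tilde x_{T+1}\leftarrow x_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $N(x)=x/\|x\|$, $y_t=N(x_t)$ and $\tilde y_T=N(\tilde x_T)$. A global statement requires the algorithm to be defined everywhere, so we adopt two conventions. If an update returns the zero vector, we keep the current iterate. If $p<1$, the factor $\alpha_t$ has a pole at $y_t^\top y_0=0$, and in this case only we set $\alpha_t=0$ whenever $|y_t^\top y_0|<1/2$. The estimator $g_t$ remains unbiased.

By \eqref{eq:homog}, the normalized iterates satisfy
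\begin{equation}\label{eq:normalized}
y_{t+1}=N\big((1-\eta)y_t+\eta\nabla f(y_t)+\eta\xi_t\big),\qquad \xi_t=\xi_{S_t}(y_t,y_0),
\end{equation}
where
\[
\xi_S(y,z)=\nabla(f_S-f)(y)-\alpha(y,z)\nabla(f_S-f)(z)
\]
and $\alpha(y,z)=|y^\top z|^{p-1}$, subject to the convention above. The error $\xi_t$ has conditional mean zero, and $\xi_0=0$.

%---------------------------------------------%
\section{Convergence Analysis}\label{sec:analysis}
%---------------------------------------------%
We assume that on $\mathbb{R}^d\setminus\{0\}$ each $f_i$ is twice and $f$ is three times continuously differentiable. Third derivatives of $f$ are also used by \citet{kim2023stochastic}. Let $F(x)=f(N(x))$ and $\lambda(y)=y^\top\nabla f(y)$. On the sphere, $\nabla F(y)=\nabla f(y)-\lambda(y)y$ is the Riemannian gradient, and its zeros are the stationary points. We write $G_t=\nabla F(y_t)$.

Two constants describe the problem. Let $\Lambda\ge1$ bound the first three derivatives of $F$ on $\{\|x\|\ge1/2\}$, as well as $|\lambda|$ and the Lipschitz constant of $\lambda$ on $\sph$. Let $\sigma$ satisfy
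\[
\|\xi_{\{i\}}(y,z)\|\le\sigma\|y-z\|\quad\text{for all } i\in[n],\ y,z\in\sph,
\qquad\text{and put}\quad K=\sigma^2/s .
\]
Both constants are finite, because the sphere is compact and $|\alpha(y,z)-1|$ is at most a multiple of $\|y-z\|$. They are determined by $p$ and the derivatives on the sphere.

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $c_0,c_1,c_2$ are fixed, sufficiently small absolute constants. With
\[
\ell=4+\log m,\qquad \omega=\sqrt{1+\eta\Lambda m},
\]
our only condition on the parameters is
\begin{equation}\label{eq:condition}
\eta\Lambda\le c_0,\qquad \ell^3\,\eta^2Km\,\omega\le c_0 .
\end{equation}
It holds whenever
\begin{equation}\label{eq:explicit}
\eta\le c\,\min\big\{\Lambda^{-1},\ (\ell^3Km)^{-1/2},\ (\ell^6K^2\Lambda m^3)^{-1/5}\big\}.
\end{equation}

We begin with one inner step. Let $E_t$ be the expectation conditional on everything before $S_t$ is drawn. Define the effective step size $h(z)=\eta/(1-\eta+\eta\lambda(z))$, which lies in $[\eta/2,2\eta]$ when $\eta\Lambda\le c_0$.

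\begin{lemma}\label{lem:step}
Suppose that $\eta\Lambda\le c_0$. Let $z\in\sph$ be known before $S_t$ is drawn, and let $\zeta_t=y_{t+1}-E_ty_{t+1}$. Then $\|y_{t+1}-y_t\|\le4\eta(\|G_t\|+\|\xi_t\|)$ and
\[
y_{t+1}=y_t+h(z)G_t+b_t+\zeta_t,
\]
where $b_t$ is known before $S_t$ is drawn and, for all $q\ge2$,
\begin{align*}
\|b_t\|&\le C\eta\big(\Lambda\|y_t-z\|^2+\eta\|G_t\|^2+\eta K\|y_t-y_0\|^2\big),\\
(E_t\|\xi_t\|^q)^{2/q}&\le 4qK\|y_t-y_0\|^2,\qquad
(E_t\|\zeta_t\|^q)^{2/q}\le Cq\eta^2K\|y_t-y_0\|^2 .
\end{align*}
\end{lemma}

The noise is therefore controlled by the displacement of the epoch,
\[
D=\max_{t\le m}\|y_t-y_0\|\le2 .
\]
Next, we divide the epoch into consecutive random blocks. Set
\[
k=\lceil m/\omega\rceil,\qquad \tau=\eta m/\omega,\qquad R=c_1/\omega .
\]
Consider a block that starts at step $t_0<m$ from $z=y_{t_0}$. Let $h=h(z)$ and $H=\nabla^2F(z)$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $H$ with negative eigenvalues, and let $B=-HP\succeq0$. Define
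\[
u_j=y_{t_0+j}-z,\qquad W_0=0,\qquad W_{j+1}=(I-hB)W_j+\zeta_{t_0+j}.
\]
Thus $W_j$ is the accumulated noise, damped in the concave directions. The length $\nu$ of the block is the first $j\ge1$ for which $\max(\|u_j\|,\|W_j\|)>R$, or $j=k$, or $t_0+j=m$. The next block starts at $t_0+\nu$. Put
\[
U=\max_{j\le\nu}\,\max(\|u_j\|,\|W_j\|),\qquad
Z=\max_{1\le j\le\nu}\Big(W_j^\top BW_j+\frac{\|W_j\|^2}{hj}\Big).
\]
The quantity $Z$ measures how much the noise can cost within the block.

\begin{lemma}\label{lem:noise}
If \eqref{eq:condition} holds, then $E_{t_0}Z\le C\ell^3\eta K\,E_{t_0}D^2$.
\end{lemma}

Apart from the logarithm, this bound involves neither the length of the block nor the curvature. The next lemma shows that all other errors are of the same order or are absorbed by the ascent.

\begin{lemma}\label{lem:block}
If \eqref{eq:condition} holds, then
\[
E_{t_0}f(y_{t_0+\nu})-f(y_{t_0})\ge\frac{c}{\tau}E_{t_0}U^2-C\ell^3\eta K\,E_{t_0}D^2 .
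\]
\end{lemma}

A block with $U>R$ pays for its own error term. There are at most $2\omega$ other blocks, and the displacement $D$ pays for those. This is the source of the factor $\omega$ in \eqref{eq:condition}. Charging each step separately would put $\omega^2$ in its place and lead to $\eta=\mathcal{O}(m^{-2/3})$.

\begin{lemma}\label{lem:epoch}
If \eqref{eq:condition} holds, then for every $y_0\in\sph$,
\[
Ef(y_m)-f(y_0)\ge\frac{c}{\eta m}\,ED^2 .
\]
\end{lemma}

To turn ascent into a small gradient, we average out the noise. The \textit{windows} of an epoch are the sets of steps $\{ik,\ldots,(i+1)k-1\}$ with $0\le i<\lfloor m/k\rfloor$. The \textit{window average} is $N(\sum_ty_t)$, where $t$ ranges over the window, or any unit vector if the sum vanishes.

\begin{lemma}\label{lem:window}
If \eqref{eq:condition} holds and $\hat y$ is the average of a uniformly random window, then
\[
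E\min\big\{\|\nabla F(\hat y)\|^2,(\eta m)^{-2}\big\}\le\frac{C}{\eta m}\big(Ef(y_m)-f(y_0)\big).
\]
\end{lemma}

We turn to the local behavior. A stationary point $x^*$ with multiplier $\lambda^*=\lambda(x^*)$ is a \textit{nondegenerate local maximum} if
\[
\mu=\lambda^*-\max\{v^\top\nabla^2f(x^*)v:\ \|v\|=1,\ v^\top x^*=0\}>0 .
\]
\citet{kim2023stochastic} require $\lambda^*$ to dominate these eigenvalues in absolute value, which is more restrictive. Define the optimality gap and the rate
\begin{equation}\label{eq:rho}
\delta_T=1-(\tilde y_T^\top x^*)^2,\qquad
\rho=\frac12\bigg[1-\Big(1-\frac{\eta\mu}{1-\eta+\eta\lambda^*}\Big)^{2m}\bigg].
\end{equation}
Note that $\rho\ge c\min(1,\eta m\mu)$.

\begin{lemma}\label{lem:local}
Suppose that $\eta\Lambda\le c_0$ and $\eta^2Km\le c_0$. Let $x^*$ be a nondegenerate local maximum, let $r=c_2\mu/\Lambda$, and let $\|\tilde y_0-x^*\|\le r$. The event $\mathcal{A}$ that all normalized inner and outer iterates stay within distance $r$ of $x^*$ satisfies
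\[
\Pr(\mathcal{A})\ge1-C\delta_0/r^2,\qquad E[\delta_T\mathbf{1}_{\mathcal{A}}]\le(1-\rho)^T\delta_0\quad\text{for all }T .
\]
\end{lemma}

The conditions of Lemma~\ref{lem:local} are weaker than \eqref{eq:condition}. They are the spherical counterpart of the step size condition of \citet{allenzhu2018} for convex averages. Combining the global and local estimates gives the main result.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $1\le s\le n$ be arbitrary, and let $\eta>0$ satisfy \eqref{eq:condition}. For every initial iterate $\tilde x_0\in\sph$, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] The sequence $f(\tilde y_T)$ is a submartingale. Almost surely it converges, and the limit points of $\tilde y_T$ form a connected set of stationary points. In particular, $\tilde y_T$ converges almost surely if the stationary points are isolated.
\item[(b)] Almost surely, if a nondegenerate local maximum $x^*$ is a limit point, then $\tilde y_T\to x^*$ and
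\[
\limsup_{T\to\infty}\ \big(1-(\tilde y_T^\top x^*)^2\big)^{1/T}\le1-\rho ,
\]
with $\rho$ given by \eqref{eq:rho}.
\item[(c)] Let $\Delta=\max_{\sph}f-f(\tilde x_0)$. If $\hat y$ is the average of a uniformly random window of the first $T$ epochs, then
\[
E\min\big\{\|\nabla F(\hat y)\|^2,(\eta m)^{-2}\big\}\le\frac{C\Delta}{\eta mT}.
\]
\end{itemize}
\end{theorem}

To read off complexities, regard $\Lambda$ and $\sigma$ as constants. Take any $s\le n^{3/5}$, $m=\lceil n/s\rceil$, and $\eta$ equal to the bound in \eqref{eq:explicit}. An epoch costs $\mathcal{O}(n)$ gradients, and $\eta m$ is of order $n^{2/5}\log^{-6/5}n$. By (c) and Markov's inequality, for each $\epsilon\le n^{-2/5}$ we have $\|\nabla F(\hat y)\|\le\epsilon$ with probability at least $2/3$ after $\tilde{\mathcal{O}}(n^{3/5}\epsilon^{-2})$ gradients. In the situation of (b), the same run reaches optimality gap $\epsilon$ after
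\[
\tilde{\mathcal{O}}\big(n+n^{3/5}/\mu\big)\log(1/\epsilon)
\]
gradients, asymptotically as $\epsilon\to0$. Here $\tilde{\mathcal{O}}$ hides powers of $\log n$. For $s=1$ and $m=n$, a step size of order $m^{-2/3}$ gives $n^{2/3}$ in place of $n^{3/5}$ in both bounds. Part (a) also bounds the chance of a poor limit. If all non-optimal stationary values are at most $\max_{\sph}f-\Delta'$, then by Markov's inequality the limit value is optimal with probability at least $1-\Delta/\Delta'$.

Since Lemma~\ref{lem:local} allows $\eta$ of order $m^{-1/2}$, one may ask whether the factor $\omega$ in \eqref{eq:condition} is needed. It is.

\begin{proposition}\label{prop:sharp}
There are absolute constants $\Lambda_0,\sigma_0,a_0>0$ with the following property. For every even $n$ and all sufficiently large $m$, there are a problem \eqref{prob:main} with $d=3$, $p=1$, $\Lambda\le\Lambda_0$ and $\sigma\le\sigma_0$, and a point $y_0$, such that one epoch with $s=1$ and $\eta=a_0m^{-3/5}$ gives $Ef(y_m)<f(y_0)$.
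\end{proposition}

Hence Lemma~\ref{lem:epoch} and the submartingale property in Theorem~\ref{thm:main} do not extend to the range $\eta\le m^{-\beta}$ for any $\beta<3/5$. The example adapts the ratchet mechanism of statistical physics \citep{reimann2002}. Once the iterate has left $y_0$, sampling noise moves one coordinate. This coordinate opens two families of barriers in turn, and the other coordinate passes through them toward lower objective values.

%---------------------------------------------%
\section{Application: KL-divergence NMF}\label{sec:nmf}
%---------------------------------------------%
When one factor is fixed, KL-NMF separates into one problem for each column $v$ of the data matrix. Let $L$ be the fixed factor with its columns scaled to have unit sum, and discard the rows with $v_i=0$. Up to a rescaling of the variables \citep[Lemma~4.1]{kim2023stochastic}, the subproblem is
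\begin{equation}\label{prob:mix}
\max\ \ \phi(\pi)=\frac1n\sum_{i=1}^nv_i\log(L\pi)_i\qquad\text{subject to}\quad\pi\ge0,\ \ \sum_{j=1}^d\pi_j=1 .
\end{equation}
The substitution $\pi=x^2$, taken entrywise, gives \eqref{prob:main} with $f_i(x)=v_i\log(Lx^2)_i$ and $p=0$. We assume that all entries of $L$ are positive, so that $\Lambda$ and $\sigma$ are finite. The smoothness constant of \citet{kim2023stochastic} is a maximum over the whole unit ball and, as stated, is infinite for this objective.

Let $\bar v=\frac1n\sum_iv_i$. A feasible $\pi$ is optimal if and only if $\partial_j\phi(\pi)\le\bar v$ for all $j$. We call an optimal $\pi^*$ \textit{regular} if this inequality is strict whenever $\pi^*_j=0$ and the columns of $L$ in the support of $\pi^*$ are linearly independent. Every face of the simplex contributes stationary points of \eqref{prob:main}, so Theorem~\ref{thm:main} alone does not give optimality. The next result excludes the non-optimal ones without adding noise to the algorithm.

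\begin{theorem}\label{thm:nmf}
Fix $m$, $s$ and an initial iterate with no zero coordinate. For all but countably many $\eta$ satisfying \eqref{eq:condition}, $\phi(\tilde y_T^2)$ converges almost surely to the optimal value of \eqref{prob:mix}. If \eqref{prob:mix} has a regular solution $\pi^*$, then $\sqrt{\pi^*}$ is a nondegenerate local maximum of $f$, and for the same $\eta$, almost surely,
\[
\limsup_{T\to\infty}\|\tilde y_T^2-\pi^*\|^{2/T}\le1-\rho,
\]
where $\rho$ is given by \eqref{eq:rho} at $x^*=\sqrt{\pi^*}$.
\end{theorem}

\subsection{Related Algorithms}
On \eqref{prob:mix}, the multiplicative update of \citet{lee2001} is the expectation maximization (EM) algorithm. \citet{chen2018} introduced an SVRG version of EM and proved its local linear convergence with a constant step size. \citet{karimi2019} gave global bounds for it, which concern approximate stationarity and scale with $n^{2/3}$. Theorem~\ref{thm:nmf} provides global optimality and a linear rate for one run of S-SCI-PI, for instance from uniform proportions. It makes no claim about the alternation between the two factors.

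%---------------------------------------------%
\section{Final Remarks}
%---------------------------------------------%
S-SCI-PI needs neither a warm start nor knowledge of the eigen-gap, and its threshold for guaranteed ascent is $m^{-3/5}$ up to a factor $\log^{6/5}m$. We do not know whether that factor is necessary. Proposition~\ref{prop:sharp} concerns ascent, and it does not exclude eventual convergence with larger steps. For general objectives, Theorem~\ref{thm:main} does not exclude convergence to a saddle point. Finally, we assume $\eta\le c_0/\Lambda$ throughout, whereas the local theorem of \citet{kim2023stochastic} can allow $\eta=1$ when the mini-batches are nearly exact.

\appendix
%---------------------------------------------%
\section{Proofs}\label{sec:proofs}
%---------------------------------------------%
We take $c_0,c_1,c_2\le1/16$. The constants $c_1$ and $c_2$ are fixed in the proofs of Lemmas~\ref{lem:block} and~\ref{lem:local}, respectively, and until then $c$ and $C$ do not depend on them. The constant $c_0$ is chosen last, and $c$ and $C$ never depend on it.

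Under \eqref{eq:condition} we have $\omega^2\le2m$ and $\Lambda\tau\le\omega$. Consequently,
\begin{equation}\label{eq:facts}
k\le m,\qquad\tau\le\eta k\le3\tau,\qquad\Lambda R\le c_1/\tau,\qquad\eta K\tau\le1,\qquad\Lambda\tau\eta\sqrt K\le1 .
\end{equation}
Write $\|X\|_{L^q}=(E\|X\|^q)^{1/q}$. For $q\ge2$, martingale differences $X_j$ in $\mathbb{R}^d$ satisfy
\begin{equation}\label{eq:rio}
\Big\|\sum_jX_j\Big\|_{L^q}^2\le(q-1)\sum_j\|X_j\|_{L^q}^2 .
\end{equation}
The real case is in \citet{rio2009}. The vector case follows by applying it to $g^\top X_j$, where $g$ is an independent standard Gaussian vector.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $v'\ne0$ and $\|y\|=1$,
\begin{equation}\label{eq:N}
\|N(v)-N(v')\|\le\frac{2\|v-v'\|}{\|v'\|},\qquad\|N(y+w)-y-(I-yy^\top)w\|\le C\|w\|^2 .
\end{equation}
The second inequality is Taylor's theorem if $\|w\|\le1/2$. Otherwise its left side is at most $2+\|w\|\le10\|w\|^2$. Both inequalities remain true when $N(0)$ is given any unit value.

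We first bound $\xi_t$, which is zero if $s=n$. If $s<n$, draw the elements of $S_t$ one at a time, and let $X_j$ be the value of $\xi_{\{i\}}(y_t,y_0)$ at the $j$-th element. Since the $n$ possible values sum to zero, the conditional mean of $X_1+\cdots+X_s$ after $j$ draws is $\frac{n-s}{n-j}(X_1+\cdots+X_j)$. The $j$-th increment of this martingale is $\frac{n-s}{n-j}$ times the difference between $X_j$ and its conditional mean, so its norm is at most $2\sigma\|y_t-y_0\|$. Now \eqref{eq:rio} gives the bound on $\xi_t$.

Let $h_t=h(y_t)$. By \eqref{eq:normalized}, $y_{t+1}=N(y_t+h_t(G_t+\xi_t))$, where $G_t^\top y_t=0$. The first inequality in \eqref{eq:N} gives the bound on $\|y_{t+1}-y_t\|$. It also gives $\|y_{t+1}-N(y_t+h_tG_t)\|\le4\eta\|\xi_t\|$. Centering at most doubles an $L^q$ norm, so the bound on $\zeta_t$ follows. The second inequality in \eqref{eq:N} gives
\[
\|E_ty_{t+1}-y_t-h_tG_t\|\le C\eta^2\big(\|G_t\|^2+K\|y_t-y_0\|^2\big).
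\]
Finally,
\[
|h_t-h(z)|\,\|G_t\|\le4\eta^2\Lambda\|y_t-z\|\,\|G_t\|\le2\eta^2\big(\Lambda^2\|y_t-z\|^2+\|G_t\|^2\big).
\]
Adding the last two estimates and using $\eta\Lambda\le1$ bounds $b_t$.
\end{proof}

In the next two proofs, all expectations are conditional on the past at step $t_0$. We write $G_j,b_j,\xi_j,\zeta_j$ for the quantities at step $t_0+j$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We may assume $K>0$. We truncate the noise level, as in the domination argument of \citet{lenglart1977}. Fix $a>0$. Let $\zeta^a_j=\zeta_j$ if $j<\nu$ and $\|y_{t_0+j}-y_0\|\le a$, and let $\zeta^a_j=0$ otherwise. These are martingale differences. Lemma~\ref{lem:step} with $q=\ell$ gives
\[
\|\zeta_j^a\|_{L^\ell}^2\le C\ell\eta^2K\,\|\min(D,a)\|_{L^\ell}^2 .
\]
For $1\le j\le k$, put
\[
Y_j=\sum_{i=0}^{j-1}\Big(B+\frac{I}{hj}\Big)^{1/2}(I-hB)^{i}\,\zeta^a_{j-1-i}.
\]
The eigenvalues of $hB$ lie in $[0,1]$, and $x(1-x)^{2i}\le1/(i+1)$ on this interval. Hence the matrix in the $i$-th term has squared norm at most $h^{-1}\big(\frac1{i+1}+\frac1j\big)$. These numbers sum to at most $(2+\log m)/h\le2\ell/\eta$. By \eqref{eq:rio},
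\[
\|Y_j\|_{L^\ell}^2\le C\ell^3\eta K\,\|\min(D,a)\|_{L^\ell}^2 .
\]
We sum the $\ell$-th moments over $j$ and use $k^{1/\ell}\le e$. This gives
\[
E\max_{j\le k}\|Y_j\|^\ell\le\beta^\ell E\min(D,a)^\ell,\qquad\beta^2=C\ell^3\eta K .
\]
On $\{D\le a\}$ we have $\sqrt Z\le\max_j\|Y_j\|$. Therefore
\[
\Pr(\sqrt Z>\beta a)\le\Pr(D>a)+E\min(D/a,1)^\ell .
\]
Multiplying by $2a$ and integrating over $a>0$, we obtain
\[
\beta^{-2}EZ\le\Big(2+\frac{2}{\ell-2}\Big)ED^2\le3ED^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $Q(u)=\nabla F(z)^\top u+\frac12u^\top Hu$ and $e_j=G_j-\nabla Q(u_j)+b_j/h$. The vector $e_j$ is known before step $j$, and by Lemma~\ref{lem:step},
\[
u_{j+1}=u_j+h\big(\nabla Q(u_j)+e_j\big)+\zeta_j .
\]
We remove the noise in the concave directions by setting
\[
w_j=PW_j,\qquad v_j=u_j-w_j,\qquad\bar G_j=\nabla Q(v_j).
\]
Since $Hw_j=-Bw_j$ and $w_{j+1}=(I-hB)w_j+P\zeta_j$, we have
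\begin{equation}\label{eq:v}
v_{j+1}=v_j+h(\bar G_j+e_j)+(I-P)\zeta_j .
\end{equation}
Define
\[
\Sigma=h\sum_{j<\nu}\|\bar G_j\|^2,\qquad\Err=h\sum_{j<\nu}\|e_j\|^2,
\]
and note that $h\nu\le6\tau$ by \eqref{eq:facts}.

\textit{Step 1: the errors $e_j$.} For $j<\nu$, both $\|u_j\|$ and $\|w_j\|$ are at most $\min(R,U)$. Taylor's theorem gives $\|G_j-\nabla Q(u_j)\|\le\Lambda\|u_j\|^2$, and so $\|G_j-\bar G_j\|\le2\Lambda\min(R,U)$. Hence, for each $j<\nu$,
\begin{equation}\label{eq:dichotomy}
\|G_j\|\le2\|\bar G_j\|\qquad\text{or}\qquad\|G_j\|\le4\Lambda\min(R,U).
\end{equation}
As $\|G_j\|\le\Lambda$, in either case $\eta\|G_j\|^2\le2c_0\|\bar G_j\|+16\Lambda RU$. Lemma~\ref{lem:step} and \eqref{eq:facts} now give
\[
\|e_j\|\le C\big(c_0\|\bar G_j\|+c_1U/\tau+\eta KD^2\big).
\]
We square, sum, and use $\eta K\tau D^2\le4$ to obtain
\begin{equation}\label{eq:E}
\Err\le C\big(c_0^2\Sigma+c_1^2U^2/\tau+\eta KD^2\big).
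\end{equation}

\textit{Step 2: the size of the block.} Since $(I-P)W_j=\sum_{i<j}(I-P)\zeta_i$, equation \eqref{eq:v} yields $u_j=W_j+h\sum_{i<j}(\bar G_i+e_i)$. Also $\|W_j\|^2\le6\tau Z$ for $j\le\nu$. By the Cauchy--Schwarz inequality, $U^2/\tau\le C(\Sigma+\Err+Z)$. For small $c_1$, \eqref{eq:E} then implies
\begin{equation}\label{eq:U}
U^2/\tau\le C\big(\Sigma+Z+\eta KD^2\big).
\end{equation}

\textit{Step 3: ascent of $Q(v_j)$.} Let $v_j'=v_j+h(\bar G_j+e_j)$. Since $h\|H\|\le1$,
\[
Q(v_j')-Q(v_j)\ge h\bar G_j^\top(\bar G_j+e_j)-\frac h2\|\bar G_j+e_j\|^2=\frac h2\|\bar G_j\|^2-\frac h2\|e_j\|^2 .
\]
Since $(I-P)H(I-P)\succeq0$,
\[
Q(v_{j+1})\ge Q(v'_j)+\nabla Q(v_j')^\top(I-P)\zeta_j .
\]
The last term is a martingale difference, and $\nu$ is a bounded stopping time. Thus
\begin{equation}\label{eq:Qv}
EQ(v_\nu)\ge\tfrac12E[\Sigma-\Err].
\end{equation}

\textit{Step 4: from $v_\nu$ to $u_\nu$.} We have $Q(u_\nu)=Q(v_\nu)+\bar G_\nu^\top w_\nu-\frac12w_\nu^\top Bw_\nu$. By \eqref{eq:v}, $P\bar G_{j+1}=(I-hB)P\bar G_j-hBe_j$. Therefore, for every $j<\nu$,
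\[
\bar G_\nu^\top w_\nu=\bar G_j^\top(I-hB)^{\nu-j}w_\nu-h\sum_{i=j}^{\nu-1}e_i^\top B(I-hB)^{\nu-1-i}w_\nu .
\]
This identity holds on every sample path, so we may choose $j$ with $\|\bar G_j\|^2\le\Sigma/(h\nu)$. The first term is then at most $\sqrt{\Sigma Z}$ in absolute value. Since $h\sum_{i\ge0}B^2(I-hB)^{2i}\preceq B$, the Cauchy--Schwarz inequality bounds the second term by $(\Err\,w_\nu^\top Bw_\nu)^{1/2}\le\sqrt{\Err Z}$. Together with \eqref{eq:Qv}, this gives
\begin{equation}\label{eq:Qu}
EQ(u_\nu)\ge E\big[\Sigma/4-\Err-2Z\big].
\end{equation}

\textit{Step 5: from $Q$ to $f$.} Every $y\in\sph$ satisfies $|f(y)-f(z)-Q(y-z)|\le C\Lambda\|y-z\|^3$. This is Taylor's theorem for $F$ if $\|y-z\|\le1$. Otherwise the left side is at most $8\Lambda$. The last step of the block may overshoot the radius $R$, so we bound it with Lemma~\ref{lem:step} and \eqref{eq:dichotomy}:
\begin{align*}
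\Lambda\|u_\nu\|^3&\le C\Lambda\big(\|u_{\nu-1}\|^3+\eta^3\|G_{\nu-1}\|^3+\eta^3\|\xi_{\nu-1}\|^3\big)\\
&\le C\Big(c_1U^2/\tau+c_0^2\Sigma+\Lambda\eta^3\sum_{j<\nu}\|\xi_j\|^3\Big).
\end{align*}
By Lemma~\ref{lem:step} with $q=3$ and \eqref{eq:facts},
\[
\Lambda\eta^3E\sum_{j<\nu}\|\xi_j\|^3\le C\Lambda\eta^3kK^{3/2}ED^3\le C\eta K\,ED^2 .
\]

Combining Step 5 with \eqref{eq:Qu}, \eqref{eq:E} and \eqref{eq:U}, we get
\[
Ef(y_{t_0+\nu})-f(z)\ge\big(\tfrac14-C(c_0+c_1)\big)E\Sigma-CE\big[Z+\eta KD^2\big].
\]
Fix $c_1$ so that the first coefficient is at least $1/8$ for all $c_0\le c_1$. It remains to bound $\Sigma$ from below by \eqref{eq:U} and to apply Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $J\le m$ be the number of blocks, let $U_i$ be the value of $U$ in block $i$, and let $V=\sum_{i\le J}U_i^2$. Whether block $i$ exists is known when block $i-1$ ends. Summing Lemma~\ref{lem:block} and using the tower property therefore gives
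\begin{equation}\label{eq:sum}
Ef(y_m)-f(y_0)\ge\frac c\tau EV-C\ell^3\eta K\,E[JD^2].
\end{equation}
Call block $i$ \textit{large} if $U_i>R$. There are at most $V/R^2$ large blocks, and their values $U_i$ sum to at most $V/R$. Any other block has $k\ge m/\omega$ steps or ends the epoch, so there are at most $\omega+1\le2\omega$ of them. Hence
\[
D\le\sum_{i\le J}U_i\le V/R+\sqrt{2\omega V}.
\]
If the first term is the larger one, then $D^2\le2D\le4V/R$. Otherwise $D^2\le8\omega V$. In both cases,
\begin{equation}\label{eq:DV}
D^2\le C\omega V,\qquad JD^2\le2\omega D^2+4V/R^2\le C\omega^2V .
\end{equation}
By \eqref{eq:condition}, $\ell^3\eta K\omega^2=\ell^3\eta^2Km\omega/\tau\le c_0/\tau$. For small $c_0$, \eqref{eq:sum} thus yields
\begin{equation}\label{eq:ascentV}
Ef(y_m)-f(y_0)\ge\frac c\tau EV .
\end{equation}
The lemma follows from \eqref{eq:DV} and $\omega\tau=\eta m$.
\end{proof}

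\begin{proof}[Proof of Lemma~\ref{lem:window}]
Fix a window with first step $t_1$ and average $\hat y$. Sums over $t$ below range over the window. Let
\[
R'=\max_{0\le j\le k}\|y_{t_1+j}-y_{t_1}\|,\qquad X=\sum_t\zeta_t .
\]
Suppose first that $R'\le R$. Put $\bar y=k^{-1}\sum_ty_t$ and $g=\nabla F(\bar y)$. Since $F$ is constant along rays, $\|\nabla F(\hat y)\|=\|\bar y\|\,\|g\|\le\|g\|$. Taylor's theorem at $\bar y$ gives
\[
\|G_t-g\|\le2\Lambda R',\qquad\Big\|k^{-1}\sum_tG_t-g\Big\|\le2\Lambda R'^2 .
\]
Apply Lemma~\ref{lem:step} with $z=y_{t_1}$. As $\|g\|\le\Lambda$, we have $\|b_t\|\le C\eta(\Lambda R'^2+c_0\|g\|+\eta KD^2)$. Summing the steps of the window and dividing by $h(z)k\ge\tau/2$ gives
\[
\|g\|\le C\big((R'+\|X\|)/\tau+\Lambda R'^2+c_0\|g\|+\eta KD^2\big).
\]
We absorb the term $c_0\|g\|$ and use $\Lambda R'\le c_1/\tau$. If instead $R'>R$, we use $(\eta m)^{-1}=R/(c_1\tau)$. In both cases,
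\begin{equation}\label{eq:win}
\min\{\|\nabla F(\hat y)\|,(\eta m)^{-1}\}\le C\big(\min(R',R)+\|X\|\big)/\tau+C\eta KD^2 .
\end{equation}

If the window shares a step with a large block $i$, then $R\le U_i$. Otherwise it shares steps with at most two blocks, and $R'$ is at most twice the sum of their values $U_i$. Each block shares steps with at most two windows. Hence the sum of $\min(R',R)^2$ over the windows is at most $CV$. There are $\lfloor m/k\rfloor\ge\omega/6$ windows, and each has $E\|X\|^2\le C\tau\eta K\,ED^2$.

Square \eqref{eq:win}, average over the windows, and use $\eta K\tau\le1$. The left side of the lemma is then at most
\[
\frac{C\,EV}{\omega\tau^2}+\frac{C\eta K}{\tau}ED^2\le\frac{C\,EV}{\eta m\tau},
\]
where we used \eqref{eq:DV} and $\eta K\omega\le1/(\eta m)$. Now apply \eqref{eq:ascentV}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $P_*=I-x^*(x^*)^\top$, $h=h(x^*)$ and $\gamma=h\mu$. Differentiating $F$ gives $\nabla^2F(x^*)=P_*(\nabla^2f(x^*)-\lambda^*I)P_*$. Thus $\mu\le\Lambda$, and the restriction $A$ of $I+h\nabla^2F(x^*)$ to the range of $P_*$ satisfies $0\preceq A\preceq(1-\gamma)I$. Unit vectors $y,y'$ within distance $r$ of $x^*$ satisfy $\|y-y'\|\le2\|P_*(y-y')\|$.

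Let $I_t$ indicate that $y_t$ and all earlier iterates, including those of earlier epochs, are within distance $r$ of $x^*$. In this proof, $u_t=P_*y_t$ up to and including the first exit. When $I_t=1$, Lemma~\ref{lem:step} with $z=x^*$ and Taylor's theorem give
\begin{equation}\label{eq:local}
u_{t+1}=Au_t+I_t(P_*\zeta_t+\beta_t),\qquad\|\beta_t\|\le Cc_2\gamma\|u_t\|+C\eta^2K\|u_t-u_0\|^2,
\end{equation}
with $\beta_t$ known before $S_t$ is drawn. Here we used $\|G_t\|\le2\Lambda\|u_t\|$ and $\eta\Lambda\|u_t\|\le2c_2\gamma$. After the first exit we define $u$ by \eqref{eq:local}, that is, by $u_{t+1}=Au_t$, and carry it from each epoch to the next.

\textit{Contraction.} Condition on the start of an epoch. We claim that
\begin{equation}\label{eq:contraction}
E\|u_m\|^2\le\|u_0\|^2-\Pi/2,\qquad\max_{t\le m}E\|u_t-u_0\|^2\le4\Pi,
\end{equation}
where $\Pi=\|u_0\|^2-\|A^mu_0\|^2\ge2\rho\|u_0\|^2$. Since $(1-x)^2\le1-x^2$ on $[0,1]$, we have $\|A^tu_0-u_0\|^2\le\Pi$ for $t\le m$. This proves the claim if $I_0=0$, so let $I_0=1$. Put
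\[
\epsilon_t=u_t-A^tu_0=\sum_{j<t}A^{t-1-j}I_j(P_*\zeta_j+\beta_j),\qquad\bar\epsilon=\max_{t\le m}\|\epsilon_t\|_{L^2}.
\]
Then $\|u_t-u_0\|_{L^2}\le\sqrt\Pi+\bar\epsilon$ and $\|u_t\|_{L^2}\le\|u_0\|+\bar\epsilon$. We use the orthogonality of martingale differences, $\gamma\sum_{j<m}(1-\gamma)^j\le2\rho$, and $I_t\|u_t-u_0\|\le1$ to obtain
\[
\bar\epsilon\le C\sqrt{c_0}\,(\sqrt\Pi+\bar\epsilon)+Cc_2\rho\,(\|u_0\|+\bar\epsilon).
\]
Since $\rho\|u_0\|\le\sqrt\Pi$, small $c_0$ and $c_2$ give $\bar\epsilon\le C(\sqrt{c_0}+c_2)\sqrt\Pi\le\sqrt\Pi\le\|u_0\|$. This proves the second part of \eqref{eq:contraction}. The martingale terms have mean zero, so \eqref{eq:local} also gives $\|E\epsilon_m\|\le Cc_2\rho\|u_0\|+Cc_0\Pi$. Using $\|u_0\|\le1$,
\[
E\|u_m\|^2\le\|A^mu_0\|^2+2\|u_0\|\,\|E\epsilon_m\|+\bar\epsilon^2\le\|u_0\|^2-\Pi+C(c_0+c_2)\Pi .
\]
This proves the first part.

By \eqref{eq:contraction}, each epoch multiplies $E\|u\|^2$ by at most $1-\rho$. On $\mathcal{A}$, the value of $\|u\|^2$ after $T$ epochs is $\delta_T$, so $E[\delta_T\mathbf{1}_{\mathcal{A}}]\le(1-\rho)^T\delta_0$.

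\textit{Exit probability.} By \eqref{eq:contraction}, the expectations of $\Pi$ sum to at most $2\delta_0$ over all epochs. Hence, summing over all steps of all epochs,
\begin{equation}\label{eq:total}
\eta^2K\sum E\big[I_t\|u_t-u_0\|^2\big]\le8c_0\delta_0 .
\end{equation}
Fix $c_2$ small enough for the preceding estimates and for $Cc_2\le1$ in \eqref{eq:local}. Then
\[
E_t\|u_{t+1}\|^2\le\|u_t\|^2+C\eta^2KI_t\|u_t-u_0\|^2 .
\]
By optional stopping and \eqref{eq:total}, $\|u\|$ ever reaches $r/2$ with probability at most $C\delta_0/r^2$. A first exit with $\|u_{t+1}\|<r/2$ requires $y_{t+1}^\top x^*<0$, and hence a step longer than $1/2$. By Lemma~\ref{lem:step}, this forces $\eta\|\xi_t\|\ge1/16$. By Chebyshev's inequality and \eqref{eq:total}, such an exit has total probability at most $C\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:epoch}, $f(\tilde y_T)$ is a bounded submartingale, so it converges almost surely. If $D_T$ is the displacement of epoch $T$, the same lemma gives $\sum_TED_T^2\le C\eta m\Delta$. Thus $D_T\to0$ almost surely. The first step of an epoch is $y_1=N(y_0+h(y_0)G_0)$, and its component orthogonal to $y_0$ has norm at least $\eta\|G_0\|/4$. Therefore $\|\nabla F(\tilde y_T)\|\le4D_T/\eta\to0$. Finally, a bounded sequence whose increments tend to zero has a connected set of limit points.

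(b) Nondegenerate local maxima are isolated, so there are countably many, and it suffices to treat one of them. In the setting of Lemma~\ref{lem:local}, the series $\sum_T\theta^{-T}\delta_T\mathbf{1}_{\mathcal{A}}$ has finite mean for every $\theta>1-\rho$. Hence the conclusion of (b) holds almost surely on $\mathcal{A}$.

Now let $0<\varepsilon<r$. If $x^*$ is a limit point, the first $T$ with $\|\tilde y_T-x^*\|\le\varepsilon$ is finite. The sequence $\tilde y_T$ is a Markov chain, so we may apply Lemma~\ref{lem:local} from that time on. The probability that $x^*$ is a limit point and the conclusion fails is therefore at most $C\varepsilon^2/r^2$. Let $\varepsilon\to0$.

(c) Average Lemma~\ref{lem:window} over the first $T$ epochs. The right sides telescope.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The notation in this proof is local. We choose a small absolute constant $a_1$, and then a much smaller absolute constant $a_2$. Put
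\[
\varepsilon=(a_1/m)^{1/5},\qquad\eta=\varepsilon^3=a_1^{3/5}m^{-3/5},\qquad j_0=\lceil a_2/\varepsilon\rceil .
\]
Limits are taken as $m\to\infty$. Constants in $\mathcal{O}(\cdot)$ do not depend on $a_1,a_2$, while those in $\mathcal{O}_a(\cdot)$ may.

\textit{The problem.} We use three smooth functions on $\mathbb{R}$.
\begin{itemize}
\item $\beta$ has values in $[0,1]$ and period $160$. It equals $0$ on $[0,40]$ and $1$ on $[80,120]$, and $|\beta'|\le1/20$.
\item $\Gamma$ vanishes on $(-\infty,j_0]$. Its derivative is a sum of translates of one nonnegative bump of integral $4$, supported on the intervals $[j_0+2i+\frac13,\,j_0+2i+\frac23]$ for $i\ge0$.
\item $\chi$ equals $0$ on $(-\infty,a_2/4]$ and $1$ on $[a_2/2,\infty)$, and does not depend on $m$.
\end{itemize}
Define
\[
\varphi(u,z)=\varepsilon^2u-\varepsilon^3\Big[\beta\big(\tfrac z\varepsilon\big)\Gamma\big(\tfrac u\varepsilon\big)+\Big(1-\beta\big(\tfrac z\varepsilon\big)\Big)\Gamma\big(\tfrac u\varepsilon-1\big)\Big],\qquad\varphi_\pm=\varphi\pm\chi(u)z .
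\]
We have $0\le\Gamma(x)-\Gamma(x-1)\le4$ and $\Gamma(x)=2(x-j_0)_++\mathcal{O}(1)$. Hence the derivatives of $\varphi$ of order $i\in\{1,2,3\}$ are $\mathcal{O}(\varepsilon^{3-i})$, and
\begin{equation}\label{eq:profile}
\varphi(u,z)=\varepsilon^2\big(u-2(u-a_2)_+\big)+\mathcal{O}(\varepsilon^3).
\end{equation}
Let $\psi:\mathbb{R}^2\to[0,1]$ be a fixed smooth function with compact support that equals $1$ on the unit disc. For $x=(x^{(1)},x^{(2)},x^{(3)})$, set
\[
f_\pm(x)=|x^{(1)}|\,(\psi\varphi_\pm)\big(x^{(2)}/x^{(1)},\,x^{(3)}/x^{(1)}\big),
\]
with $f_\pm(x)=0$ if $x^{(1)}=0$. Half of the components are $f_+$ and half are $f_-$. They are even, homogeneous of degree one, and smooth away from the origin. We have $\Lambda=\mathcal{O}(1)$. Since $f_\pm-f$ does not depend on $m$, we have $\sigma=\mathcal{O}_a(1)$.

Take $y_0=(1,0,0)$. Then $f(y_0)=0$ and $\nabla(f_\pm-f)(y_0)=0$. The epoch is therefore $y_{t+1}=N((1-\eta)y_t+\eta\nabla f_\pm(y_t))$ with independent fair signs.

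\textit{The dynamics.} Write $y_t=N((1,w_t))$ with $w_t=(u_t,z_t)$. While $\|w_t\|\le1/4$, we have $\nabla f_\pm(y_t)=(\kappa_\pm,\nabla\varphi_\pm)$ evaluated at $w_t$, where
\[
\kappa_\pm=\varphi_\pm-w^\top\nabla\varphi_\pm=\kappa\mp u\chi'(u)z,\qquad\kappa=\varphi-w^\top\nabla\varphi=\mathcal{O}(\varepsilon^2\|w\|).
\]
With $h_t=\eta\sqrt{1+\|w_t\|^2}/(1-\eta)$, the update reads
\begin{equation}\label{eq:chart}
w_{t+1}=w_t+\frac{h_t}{1+h_t\kappa_\pm}\big(\nabla\varphi_\pm-\kappa_\pm w_t\big).
\end{equation}
Define $\theta_t$ by $\eta\theta_t=h_t/(1+h_t\kappa)$. For large $m$, $\theta_t\in[0.9,1.1]$. The increment in \eqref{eq:chart} is $\mathcal{O}_a(\varepsilon^3)$, and its conditional mean is
\[
\eta\theta_t(\nabla\varphi-\kappa w_t)+\mathcal{O}_a(\varepsilon^6)=\mathcal{O}(\varepsilon^5).
\]
Over $m=a_1\varepsilon^{-5}$ steps, the martingale part has variance $\mathcal{O}_a(\varepsilon)$. By Kolmogorov's inequality, its maximum tends to zero in probability. So there is an absolute $C_1$ such that, with probability $1-o(1)$, $\|w_t\|\le C_1a_1$ for all $t\le m$. Fix $a_1$ so small that $C_1a_1<1/4$ and $\|\kappa w\|\le\varepsilon^2/10$ on this disc. From now on we count only steps made before the iterate leaves the disc and before the epoch ends.

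While $u_t\le j_0\varepsilon$, we have $\partial_u\varphi=\varepsilon^2$, so the mean increment of $u_t$ is at least $\varepsilon^5/2$. Provided that $3a_2<a_1$, with probability $1-o(1)$ the coordinate $u_t$ reaches $j_0\varepsilon$ within $3a_2\varepsilon^{-5}$ steps.

\textit{The ratchet.} For $u_t\ge a_2/2$ we have $\chi=1$ and $\kappa_\pm=\kappa$. In the variables $X_t=u_t/\varepsilon$ and $Y_t=z_t/\varepsilon$, equation \eqref{eq:chart} becomes
\begin{align*}
X_{t+1}&=X_t+\varepsilon^4\theta_t\big[1-\beta(Y_t)\Gamma'(X_t)-(1-\beta(Y_t))\Gamma'(X_t-1)+r_t\big],\\
Y_{t+1}&=Y_t+\varepsilon^4r_t'\pm\varepsilon^2\theta_t .
\end{align*}
Here $|r_t|\le0.1$ and $|r_t'|\le1$, and $\theta_t,r_t,r_t'$ are known before the sign is drawn. The increments of $X_t$ are $\mathcal{O}(\varepsilon^4)$, and they are positive within distance $1/3$ of an integer. So once $X_t$ has reached an integer $j\ge j_0$, it never falls below $j$.

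On the cell $[j,j+1]$, one of $\Gamma'(\cdot)$ and $\Gamma'(\cdot-1)$ vanishes identically. Hence there is a $160$-periodic family of intervals of length $40$, which we call open for this cell, such that $X_t$ grows by at least $0.8\varepsilon^4$ per step while it is in the cell and $Y_t$ is in one of these intervals.

We bound the time spent in one cell. For small $\varepsilon$,
\[
E_te^{4Y_{t+1}}\ge e^{4Y_t}e^{-4\varepsilon^4}\cosh(3.6\varepsilon^2)\ge(1+\varepsilon^4)e^{4Y_t}.
\]
By optional stopping, $Y_t$ leaves any interval of length $160$ within $\mathcal{O}(\varepsilon^{-4})$ steps in expectation. So from any state it takes $\mathcal{O}(\varepsilon^{-4})$ expected steps to come within distance $1$ of the midpoint of an open interval. During the next $\lceil2\varepsilon^{-4}\rceil$ steps, the drift of $Y_t$ is at most $3$ and its martingale part has variance at most $3$. By Kolmogorov's inequality, $Y_t$ stays in the open interval throughout these steps with probability at least $1/2$, and then $X_t$ leaves the cell. Repeating such attempts shows that the expected number of steps spent in any cell is at most $C_2\varepsilon^{-4}$, with $C_2$ absolute.

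The expected number of steps spent in the first $\lceil20a_2/\varepsilon\rceil$ cells after $j_0$ is thus at most $21C_2a_2\varepsilon^{-5}$. By Markov's inequality, this number is at most $420C_2a_2\varepsilon^{-5}$ with probability at least $0.95$. Fix $a_2$ with $(3+420C_2)a_2\le a_1/2$. Then for large $m$, with probability at least $0.9$, we have $u_m\ge21a_2$ and $\|w_m\|\le1/4$.

On this event, \eqref{eq:profile} gives $f(y_m)\le-9a_2\varepsilon^2$. It also gives $f\le2a_2\varepsilon^2$ on the whole sphere. Hence $Ef(y_m)\le-7a_2\varepsilon^2<0=f(y_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nmf}]
Write $y^{(j)}$ for the $j$-th coordinate of $y$. We have
\[
\partial_jf_i(y)=\beta_{ij}(y)\,y^{(j)},\qquad\beta_{ij}(y)=\frac{2v_iL_{ij}}{(Ly^2)_i}>0 .
\]
Let $\beta_{Sj}$ and $\beta_j$ be the averages of $\beta_{ij}$ over $i\in S$ and $i\in[n]$. Then $\beta_j(y)=2\partial_j\phi(y^2)$, and $\lambda(y)$ has the constant value $\lambda^*=2\bar v$.

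\textit{No coordinate vanishes.} For $p=0$, the factor $\alpha_t$ is one of $0$ and $\pm\|x_0\|^2/(x_t^\top x_0)$. Fix a finite sequence of batches, possibly spanning several epochs, and one of these three formulas for each step. By induction, each coordinate of the resulting unnormalized iterate is a rational function of $\eta$ whose value at $\eta=0$ is the corresponding coordinate of $\tilde x_0$. Indeed, the denominators $(Lx_t^2)_i$ and $x_t^\top x_0$ are nonzero at $\eta=0$. Such a function has finitely many zeros. There are countably many sequences. Thus, for $\eta$ outside a countable set, no coordinate of any iterate is zero on any sample path. Fix such an $\eta$.

\textit{The fitted values converge.} Let $y$ be a stationary point with support $J$. Then $\partial_j\phi(y^2)=\bar v$ for $j\in J$, so $y^2$ maximizes the concave function $\phi$ on the face of the simplex indexed by $J$. By strict concavity of the logarithm, $Ly^2$ is determined by $J$. Hence $Ly^2$ takes finitely many values on the stationary set. By Theorem~\ref{thm:main}(a), $L\tilde y_T^2$ converges almost surely. We work on a sample path where this holds and where $D_T\to0$, as in the proof of that theorem. As $T\to\infty$, uniformly over the steps of epoch $T$,
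\[
\beta_{ij}(y_t)\to\hat\beta_{ij},\qquad\alpha(y_t,y_0)\to1,\qquad G_t\to0,\qquad\xi_t\to0
\]
for some positive numbers $\hat\beta_{ij}$. In particular, the norm of the vector that is normalized in \eqref{eq:normalized} tends to $a=1-\eta+\eta\lambda^*$.

\textit{The limit is optimal.} Suppose that $\hat\beta_j>\lambda^*$ for some $j$. Within epoch $T$, let $q_t=y_t^{(j)}/y_0^{(j)}$. By \eqref{eq:normalized}, $q_t$ obeys an affine recursion with bounded coefficients, starting from $q_0=1$. Since $m$ is fixed, $q_t$ is bounded uniformly in $T$. Replacing the coefficients by their limits gives
\[
aq_{t+1}=(1-\eta+\eta\hat\beta_{S_tj})\,q_t-\eta(\hat\beta_{S_tj}-\hat\beta_j)+o(1),
\]
that is,
\[
a(q_{t+1}-1)=(1-\eta+\eta\hat\beta_{S_tj})(q_t-1)+\eta(\hat\beta_j-\lambda^*)+o(1).
\]
The coefficient of $q_t-1$ is positive for every batch. By induction, $q_m\ge1+\eta(\hat\beta_j-\lambda^*)/(2a)$ in all sufficiently late epochs. The nonzero sequence $|\tilde y_T^{(j)}|$ then grows geometrically, which is impossible on the sphere. So $\hat\beta_j\le\lambda^*$ for all $j$. Every limit point $\pi$ of $\tilde y_T^2$ therefore satisfies $\partial_j\phi(\pi)\le\bar v$ for all $j$, and is optimal.

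\textit{The rate.} Let $\pi^*$ be regular with support $J$. Any optimal $\pi$ has $L\pi=L\pi^*$, and hence the same gradient as $\pi^*$. It is therefore supported in $J$, and it equals $\pi^*$ by linear independence. For any $x^*$ with $(x^*)^2=\pi^*$ and any $w\in\mathbb{R}^d$,
\[
w^\top\big(\lambda^*I-\nabla^2f(x^*)\big)w=\sum_{j\notin J}\big(\lambda^*-\beta_j(x^*)\big)(w^{(j)})^2+\frac4n\sum_{i=1}^nv_i\frac{\big(L(x^*\circ w)\big)_i^2}{(L\pi^*)_i^2},
\]
where $\circ$ is the entrywise product. By regularity, this is positive for $w\ne0$. Thus all such $x^*$ are nondegenerate local maxima. They share the same $\mu$, because $f$ is invariant under sign changes of the coordinates. One of them is a limit point of $\tilde y_T$, so Theorem~\ref{thm:main}(b) applies to it. For large $T$,
\[
\|\tilde y_T^2-\pi^*\|^2\le4\|\tilde y_T-x^*\|^2\le8\big(1-(\tilde y_T^\top x^*)^2\big),
\]
which gives the stated rate.
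\end{proof}

\end{document}
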